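# Recovering Identifiable Isomeric Matrices at Any Positive Relative Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

The isomeric condition makes the exact solutions of matrix completion critical points of the standard bilinear programs, but it does not say how to find them. The stronger guarantees built on it require the relative condition number to exceed 1/2. This paper treats every positive value. Let the target have rank $r$, rational noiseless observations and relative condition number at least $\gamma>0$, with $r$ and $\gamma$ given. We prove that, whenever the target is the only completion of rank at most $r$, a randomized algorithm recovers it exactly in time $2^{O(r^2\gamma^{-1}\log^2(2r/\gamma))}$ times a fixed polynomial in the input length. No incoherence, genericity or randomness of the data is assumed. Under the randomized exponential time hypothesis, this exponent is optimal up to the logarithmic factor, for every fixed $\gamma<1/2$ and for every fixed $r\ge123$. We also prove that isomerism alone is close to identifiability: at most $(2/\gamma+1)r^2$ suitably chosen extra entries make the completion unique, whatever the matrix size.

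## 1 Introduction

The positions of missing data are often dictated by the application and follow no probabilistic model. This leads to the following question.

**Problem 1.1 (Matrix Completion).** Let $L_0\in\mathbb R^{m\times n}$ have rank $r\geq1$. Given an arbitrary set $\Omega$ of positions and the entries of $L_0$ on $\Omega$, when and at what cost can $L_0$ be restored?

Liu, Liu and Yuan [1] approached this problem through the *isomeric condition*. They studied the following programs in $A\in\mathbb R^{m\times p}$ and $X\in\mathbb R^{p\times n}$:

$$\min_{A,X}\ \tfrac12\|A\|_F^2+\tfrac12\|X\|_F^2,\quad\text{s.t. }\mathcal P_\Omega(AX-L_0)=0,\tag{1}$$

$$\min_{A,X}\ \|A\|_*+\tfrac12\|X\|_F^2,\quad\text{s.t. }\mathcal P_\Omega(AX-L_0)=0.\tag{2}$$

Their main result is that isomerism places the exact solutions among the critical points. Liu, Liu, Yuan and Wang [2] showed that isomerism is necessary for identifiability, and quantified it by a *relative condition number* $\gamma\in(0,1]$. They state local optimality for $\gamma>0.5$ and recovery by nuclear norm minimization for $\gamma>0.75$. Since $\gamma$ behaves like the observed fraction of each row and column, these results leave out the common situation in which most entries are missing.

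Other theories need other hypotheses. Order-optimal sample bounds are available for incoherent matrices under random sampling [3]. The deterministic guarantees of [4, 5] combine incoherence with spectral conditions on $\Omega$. The algebraic criteria of [6, 7] concern generic matrices, and the guarantee of [8] concerns rank one. The general problem is hard already at constant rank [9, 10]. Parameterized algorithms are known over finite fields when a few rows and columns cover all missing entries [11], and for weighted approximation when the weight matrix has low rank or few distinct rows [12].

We show that the quantity $r^2/\gamma$ controls the gap between the critical point theorem of [1] and global recovery. The contributions are as follows.

- For every $\gamma>0$, we recover any identifiable target from exact rational observations in time $2^{O(r^2\gamma^{-1}\log^2(2r/\gamma))}$ times a fixed polynomial. The coherence and the ratio of the singular values do not enter the exponent.
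- Under the randomized exponential time hypothesis, we show that an exponent of order $r^2/\gamma$ is necessary, for fixed $\gamma<1/2$ and for fixed $r\ge123$.
- Under isomerism alone, we show that $(1/\gamma-1)r^2$ suitably chosen extra entries turn the exact solutions into local minima (with $p=r$ in (1)). With $(2/\gamma+1)r^2$ such entries and $p=r$, every critical point reconstructs $L_0$. Both counts have the optimal order for $\gamma<1/2$.

Several of our tools are borrowed. Guessing a small sample and extending it comes from dense optimization [13]. Reducing a factorization problem to a polynomial system in few variables follows [12, 14]. Our sampling analysis follows [15], and overestimating leverage scores from submatrices appears in [16]. Solving rows and columns in sequence with extra entries is the scheme of [17], which we analyze by adapting the random ordering argument for contagious sets [18]. The tangent space test for local identifiability appears in [19]. The central new step is Lemma 5.4, which locates the important rows of an arbitrarily coherent matrix from its observed entries alone.

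Section 2 fixes the notations, Section 3 presents the results, Section 4 concludes, and Section 5 contains the proofs.

## 2 Notations

Write $[m]=\{1,\dots,m\}$, $\Omega^j=\{i:(i,j)\in\Omega\}$ and $\Omega_i=\{j:(i,j)\in\Omega\}$. The operator $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. Submatrices are denoted by $[M]_{I,J}$, with a colon for all indices. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator (or Euclidean), Frobenius and nuclear norms. The identity is $\mathbf I$, the pseudo-inverse is $M^+$, and logarithms are natural.

The skinny SVD of $L_0$ is $U\Sigma V^T$, with singular values $\sigma_1\ge\dots\ge\sigma_r>\sigma_{r+1}=0$. The rows of $U$ and $V$ are $u_i^T$ and $v_j^T$. In a factorization $AX$, the rows of $A$ are $a_i^T$ and the columns of $X$ are $x_j$. We denote by $P_J$ the orthogonal projection onto the column space of $[L_0]_{:,J}$, and by $Q_I$ the orthogonal projection onto the row space of $[L_0]_{I,:}$. Both are zero for an empty index set.

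Running times count bit operations, and $N\ge mn$ is the input length. Outputs are exactly represented real algebraic numbers. All implied constants are absolute.

## 3 Isomeric Condition and Global Recovery

### 3.1 Definitions

**Definition 3.1 ([1, 2]).** Let $\gamma(L_0)$ be the largest $\gamma\geq 0$ such that

$$\sum_{i\in\Omega^j}u_iu_i^T\succeq\gamma\mathbf I\quad\forall j,\qquad\sum_{j\in\Omega_i}v_jv_j^T\succeq\gamma\mathbf I\quad\forall i.\tag{3}$$

The matrix $L_0$ is *isomeric* if $\gamma(L_0)>0$, and $\gamma(L_0)$ is then its *relative condition number*.

By Lemma 6.1 of [1], positivity of $\gamma(L_0)$ is exactly the hypothesis of that paper: $L_0$ is $\Omega$-isomeric and $L_0^T$ is $\Omega^T$-isomeric. For any factorization $L_0=AX$ with $p=r$, condition (3) is equivalent to

$$\sum_{i\in\Omega^j}a_ia_i^T\succeq\gamma A^TA\quad\forall j,\qquad\sum_{j\in\Omega_i}x_jx_j^T\succeq\gamma XX^T\quad\forall i.\tag{4}$$

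**Definition 3.2.** A *completion* is a real matrix of rank at most $r$ that agrees with $L_0$ on $\Omega$. The target is *identifiable* if it is the only completion. It is *locally identifiable* if it is an isolated point of the set of completions.

As in [1], the *exact solutions* of (1) and (2) are, respectively,

$$(U\Sigma^{1/2}O^T,\ O\Sigma^{1/2}V^T)\quad\text{and}\quad(U\Sigma^{2/3}O^T,\ O\Sigma^{1/3}V^T),$$

where $O\in\mathbb R^{p\times r}$ and $O^TO=\mathbf I$.

### 3.2 Results

The main theorem applies at any positive relative condition number.

**Theorem 3.1.** *Let $L_0$ have rank $r$, rational observed entries and $\gamma(L_0)\ge\gamma>0$, where $r$ and the rational number $\gamma$ are given. Put $\ell=\log(2r/\gamma)$.*

1. *A deterministic algorithm finds a completion in time $(m+n)^{O(r^2\ell/\gamma)}N^{O(1)}$.*
2. *A randomized algorithm outputs a list of at most $2^{O(r^2\ell^2/\gamma)}$ completions in time $2^{O(r^2\ell^2/\gamma)}N^{O(1)}$. If $L_0$ is locally identifiable, the list contains $L_0$ with probability at least $0.99$.*

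*In particular, if $L_0$ is identifiable, the first algorithm recovers it, and the second does so with probability at least $0.99$.*

Every identifiable matrix is isomeric [2, Theorem 3.2]. Hence every identifiable target with rational observations is covered, and $\gamma$ affects only the cost. The theorem also shows that rational data admit at most $2^{O(r^2\ell^2/\gamma)}$ isolated rank-$r$ completions with relative condition number at least $\gamma$, since each is listed with probability at least $0.99$.

The exponent cannot be substantially reduced. The *randomized exponential time hypothesis* asserts that, for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{c_0v})$.

**Theorem 3.2.**

1. *Assume the randomized exponential time hypothesis. There is $c>0$ such that no algorithm running in time $2^{cr^2/\gamma}N^{O(1)}$ recovers, with probability at least $2/3$, each identifiable rational $L_0$ of rank $r$ with $\gamma(L_0)\ge\gamma$. This remains true when $\gamma$ is any fixed rational in $(0,1/2)$, and also when $r$ is any fixed integer at least $123$.*
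2. *Unconditionally, for every $r\ge3$ and rational $\gamma\in(0,1/2)$, there are rational data whose number of completions is finite and at least $2^{r^2/(75\gamma)}$. All these completions have rank $r$ and relative condition number at least $\gamma$.*

Finally, we return to the programs (1) and (2) under the hypothesis of [1] alone.

**Theorem 3.3.** *Let $L_0$ be a real matrix of rank $r$ with $\gamma(L_0)\ge\gamma>0$.*

1. *There is a set $\Delta$ of at most $(1/\gamma-1)r^2$ positions such that $L_0$ is locally identifiable from $\Omega\cup\Delta$. With these observations, the exact solutions are local minima of (1) for $p=r$ and of (2) for every $p\ge r$. Nearby feasible pairs with $AX\neq L_0$ have strictly larger objective values.*
2. *There is a set $\Delta$ of at most $(2/\gamma+1)r^2$ positions such that $L_0$ is identifiable from $\Omega\cup\Delta$. With these observations and $p=r$, every feasible pair of (1) or (2), and so every critical point, satisfies $AX=L_0$. The exact solutions are then global minima.*

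*Conversely, for every $r\ge1$ and $\gamma\in(0,1/2)$, some such pair $(L_0,\Omega)$ needs at least $(\lceil1/\gamma\rceil-2)r^2$ extra positions to become even locally identifiable.*

The sets $\Delta$ may depend on $L_0$. The algorithms of Theorem 3.1 use no extra entries.

## 4 Conclusion and Future Work

For identifiable targets with exact rational observations, completion is fixed-parameter tractable in $r$ and $1/\gamma$. In the ranges of Theorem 3.2, and under its hypothesis, the best exponent is $r^2/\gamma$ up to a squared logarithm. Our algorithms rely on real algebraic computation and are not intended for practice, and we make no claim about local search on (1) or (2). It remains to handle noise and to close the logarithmic gap.

## 5 Mathematical Proofs

### 5.1 Basic Lemmas

The *leverage score* of row $i$ of a matrix $\Phi$ is $[\Phi\Phi^+]_{ii}$. These scores sum to $\operatorname{rank}(\Phi)$ and are computable in polynomial time for rational $\Phi$. By the Cauchy–Schwarz inequality,

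$$f_i^2\le[\Phi\Phi^+]_{ii}\,\|f\|^2\quad\text{for every }f\text{ in the column space of }\Phi.\tag{5}$$

We also use the known inequalities [2, Eq. (12)]

$$\tfrac12\|A\|_F^2+\tfrac12\|X\|_F^2\ge\|AX\|_*,\qquad\|A\|_*+\tfrac12\|X\|_F^2\ge\tfrac32\sum_k\sigma_k(AX)^{2/3}.\tag{6}$$

Equality holds at the respective exact solutions. The next two lemmas are also known.

**Lemma 5.1 ([20], Remark 5.3).** *Let $Y$ be a sum of independent random positive semidefinite $k\times k$ matrices, each of norm at most $1/q$. If $\mathbb EY\succeq\gamma\mathbf I$, then $\Pr(\lambda_{\min}(Y)\le\gamma/2)\le ke^{-q\gamma/8}$.*

**Lemma 5.2 ([21], Chapters 12–13).** *Let $F$ be a polynomial in $k$ variables, of degree at most $d\geq2$, with integer coefficients of at most $\tau$ bits. In time $d^{O(k)}\tau^{O(1)}$, one can compute $d^{O(k)}$ real algebraic zeros of $F$ that meet every connected component of its real zero set. The sign at these points of any polynomial obeying the same bounds can be determined within the same time bound.*

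### 5.2 Critical Lemmas

Throughout this subsection, $\gamma(L_0)\ge\gamma>0$. Call $S\subseteq[m]$ a *seed* if, for every row $i$, the vectors

$$\{v_j:\ j\in\Omega_i,\ \operatorname{rank}([L_0]_{S\cap\Omega^j,:})=r\}$$

span $\mathbb R^r$. We first find a small seed, and then express the completion through the factors of its rows. Set

$$\delta=\frac{\gamma^2}{1000r^2},\qquad q=\Big\lceil\frac8\gamma\log\frac{2r}\delta\Big\rceil,\qquad s=rq=O(r\ell/\gamma),\qquad\kappa=\frac{5r}{\gamma\delta}.$$

Let $S\subseteq[m]$, $T\subseteq[n]$ and $0\le k\le r$. Call column $j$ *$(S,k)$-good*, and row $i$ *$(T,k)$-good*, if respectively

$$\|L_0(\mathbf I-Q_{S\cap\Omega^j})\|_F^2\le\kappa\sigma_{k+1}^2,\qquad\|(\mathbf I-P_{T\cap\Omega_i})L_0\|_F^2\le\kappa\sigma_{k+1}^2.$$

Every row and column is good for $k=0$, since $\kappa\ge r$. The *mass* of a set of columns is the sum of its $\|v_j\|^2$. The mass of a set of rows is the sum of its $\|u_i\|^2$.

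Consider an *ideal process* with rounds $k=1,\dots,r$. Round $k$ draws $q$ rows from the distribution $([U]_{ik}^2)_i$ and $q$ columns from $([V]_{jk}^2)_j$. All draws are independent. Let $S_k$ and $T_k$ be the sets drawn in the first $k$ rounds, with $S_0=T_0=\emptyset$. This process needs the unknown SVD and serves only in the analysis.

**Lemma 5.3.** *With probability at least $1/2$, the ideal process has both of the following properties.*

*(a) For $0\le k\le r$, the columns that are not $(S_k,k)$-good have mass at most $\gamma/2$, and so do the rows that are not $(T_k,k)$-good.*

*(b) For $1\le k\le r$, every row drawn in round $k$ is $(T_{k-1},k-1)$-good, and every column drawn in round $k$ is $(S_{k-1},k-1)$-good.*

*Moreover, (a) implies that $S_r$ is a seed.*

*Proof.* Fix $j$ and $k\ge1$. Let $\bar U$ consist of the first $k$ columns of $U$, and let $\tau_i$ be the squared norm of its $i$th row. Form $W\in\mathbb R^{kq\times m}$ with one row for each row draw in the first $k$ rounds. If the drawn index is $i$, this row is $e_i^T/\sqrt{q\tau_i}$ when $i\in\Omega^j$, and zero otherwise.

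Index $i$ is drawn $q\tau_i$ times in expectation. Thus $\mathbb E\,W^TW$ is the diagonal indicator matrix of $\{i\in\Omega^j:\tau_i>0\}$. Put $C=W\bar U$. Then $C^TC$ is a sum of independent positive semidefinite matrices of norm at most $1/q$, and $\mathbb E\,C^TC\succeq\gamma\mathbf I$ by (3). Lemma 5.1 gives $C^TC\succeq(\gamma/2)\mathbf I$, except with probability at most $\delta/2$.

Let $E=(\mathbf I-\bar U\bar U^T)L_0$, so that $\|E\|_F^2\le r\sigma_{k+1}^2$. Markov's inequality gives $\|WE\|_F^2\le(2/\delta)\|E\|_F^2$, except with probability at most $\delta/2$. When both estimates hold,

$$\|L_0-\bar UC^+WL_0\|_F^2=\|E\|_F^2+\|C^+WE\|_F^2\le\Big(1+\frac4{\gamma\delta}\Big)r\sigma_{k+1}^2\le\kappa\sigma_{k+1}^2.$$

The rows of $\bar UC^+WL_0$ lie in the row space of $[L_0]_{S_k\cap\Omega^j,:}$. Hence $j$ is $(S_k,k)$-good with probability at least $1-\delta$. The same argument applies to rows.

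Each mass in (a) therefore has expectation at most $r\delta$. By Markov's inequality and a union bound, (a) fails with probability at most $4r^2\delta/\gamma\le0.004$. The draws in round $k$ are independent of the earlier rounds. With $t=r/\gamma\ge1$, property (b) thus fails with probability at most

$$2rq\delta\le0.018\,\frac{\log(2000t^3)}{t}\le0.14.$$

Finally, (a) and (3) give $\sum v_jv_j^T\succeq(\gamma/2)\mathbf I$, where the sum runs over the $(S_r,r)$-good columns in any given $\Omega_i$. Since $\sigma_{r+1}=0$, these columns satisfy $\operatorname{rank}([L_0]_{S_r\cap\Omega^j,:})=r$. So $S_r$ is a seed. □

We next imitate the ideal process using observed entries only. Given $S$ and $T$, consider all $I\subseteq S$ and $J\subseteq T$ of size at most $r$, including the empty sets. Define two families of scores.

- Restrict $[L_0]_{:,J}$ to the rows $i$ with $J\subseteq\Omega_i$. Let $\alpha_i^J$ be the leverage score of row $i$ in this fully observed matrix.
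- For each $(i,j)\in\Omega$ with $J\subseteq\Omega_i$ and $I\subseteq\Omega^j$, form the fully observed vector
$$\Big([L_0]_{ij},\ \big([L_0]_{ib}[L_0]_{aj}\big)_{a\in I,\,b\in J}\Big).$$
Stack these vectors as the rows of a matrix $\Phi^{I,J}$, and let $\beta_{ij}^{I,J}$ be its leverage scores.

All other scores are zero. Define the row weights

$$w_i=\sum_{I,J}\Big(\alpha_i^J+\sum_j\beta_{ij}^{I,J}\Big).$$

Column weights are defined by transposition. If $|S|,|T|\le s$, then

$$1\le\sum_iw_i\le3r^2(s+1)^{2r}.\tag{7}$$

Indeed, each pair $(I,J)$ contributes at most $r+r^2+1$. The empty pair contributes $1$, because $\mathcal P_\Omega(L_0)\ne0$.

**Lemma 5.4.** *Let $1\le k\le r$. Suppose that the columns that are not $(S,k-1)$-good have mass at most $\gamma/2$. Then every $(T,k-1)$-good row $i$ satisfies*

$$[U]_{ik}^2\le\frac{18\kappa}{\gamma}\,w_i.$$

*Proof.* Choose $J\subseteq T\cap\Omega_i$ with $|J|\le r$ and $P_J=P_{T\cap\Omega_i}$. For each good column $j$, choose $I(j)\subseteq S\cap\Omega^j$ with $|I(j)|\le r$ and $Q_{I(j)}=Q_{S\cap\Omega^j}$.

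Let $\rho^T$ be row $i$ of $(\mathbf I-P_J)L_0$. Since $\rho$ lies in the column space of $V$, condition (3) and the mass assumption give

$$\frac\gamma2\|\rho\|^2\le\sum_{j\in\Omega_i,\ j\text{ good}}\rho_j^2.\tag{8}$$

For each set $I$ that occurs as some $I(j)$, write

$$(\mathbf I-P_J)L_0=M^I-R^I,\qquad M^I=L_0-P_JL_0Q_I,\qquad R^I=P_JL_0(\mathbf I-Q_I).$$

Goodness gives $\|R^I\|_F^2\le\kappa\sigma_k^2$ and

$$\|M^I\|_F^2=\|(\mathbf I-P_J)L_0\|_F^2+\|R^I\|_F^2\le2\kappa\sigma_k^2.$$

We have $P_JL_0Q_I=[L_0]_{:,J}\,Z\,[L_0]_{I,:}$ for some matrix $Z$. Whatever $Z$ is, the entries of $M^I$ at the positions indexing $\Phi^{I,J}$ form a vector in the column space of $\Phi^{I,J}$. Also, every column of $R^I$ lies in the column space of $[L_0]_{:,J}$. Hence (5) yields

$$[M^I]_{ij}^2\le2\kappa\sigma_k^2\,\beta_{ij}^{I,J}\quad\text{for good }j\in\Omega_i\text{ with }I(j)=I,\qquad\sum_j[R^I]_{ij}^2\le\kappa\sigma_k^2\,\alpha_i^J.$$

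Group the terms of (8) according to $I(j)$, and use $\rho_j^2\le2[M^I]_{ij}^2+2[R^I]_{ij}^2$. This gives

$$\frac\gamma2\|\rho\|^2\le4\kappa\sigma_k^2\sum_I\Big(\alpha_i^J+\sum_j\beta_{ij}^{I,J}\Big)\le4\kappa\sigma_k^2w_i.$$

Finally, $Ue_k=P_JUe_k+(\mathbf I-P_J)L_0Ve_k/\sigma_k$. Applying (5) to the first term, we obtain

$$[U]_{ik}^2\le2\alpha_i^J+\frac{2\|\rho\|^2}{\sigma_k^2}\le\Big(2+\frac{16\kappa}\gamma\Big)w_i\le\frac{18\kappa}\gamma w_i.\qquad\square$$

**Lemma 5.5.** *For rational observations, there is a procedure running in time $2^{O(r\ell)}N^{O(1)}$ that outputs a set of at most $s$ rows. This set is a seed with probability at least $\frac12\Lambda^{-2s}$, where $\Lambda=108\kappa r^2(s+1)^{2r}/\gamma$.*

*Proof.* Start with $S_0=T_0=\emptyset$. In round $k=1,\dots,r$, compute the weights from $(S_{k-1},T_{k-1})$. Draw $q$ rows and $q$ columns independently, in proportion to their weights, and add them to the sets. Output $S_r$.

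To implement a draw with random bits, clear denominators, round the total weight up to a power of two, and assign the excess to any index. Each probability decreases by at most a factor of two. Each round examines at most $(s+1)^{2r}$ pairs $(I,J)$, which gives the time bound.

Fix a sequence of $2s$ draws that satisfies (a) and (b) of Lemma 5.3. Lemma 5.4 or its transpose applies to every draw in this sequence. By (7), the conditional probability of each draw in our procedure is at least $1/\Lambda$ times its probability in the ideal process. Multiplying over the draws and summing over all such sequences gives probability at least $\frac12\Lambda^{-2s}$. Each of these sequences produces a seed. □

**Lemma 5.6.** *Let the observations be rational, and let $I_0\subseteq S\subseteq[m]$ with $|I_0|=r$ and $|S|\le s$. In time $2^{O(rs\log(2r))}N^{O(1)}$ one can construct polynomials $F,g_1,\dots,g_{m+n}$, of degree at most $32r^3$ in at most $rs$ variables $\theta$, and a matrix $L(\theta)$ of rational functions, with the following properties.*

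1. *If $F(\theta)=0$ and no $g_\nu(\theta)$ vanishes, then $L(\theta)$ is a completion.*
2. *If $S$ is a seed and $[L_0]_{I_0,:}$ has rank $r$, then some such point $\theta^*$ has $L(\theta^*)=L_0$. If $L_0$ is also locally identifiable, then $\theta^*$ is an isolated real zero of $F$.*

*Proof.* For $i\in I_0$, let the $\theta_i$ be the standard basis vectors of $\mathbb R^r$. For $i\in S\setminus I_0$, let $\theta_i\in\mathbb R^r$ be variable.

We use least squares without division. Given pairs $(d_i,y_i)\in\mathbb R\times\mathbb R^r$ for the rows, a *step* produces pairs for the columns by

$$G_j=\sum_{i\in\Omega^j}y_iy_i^T,\qquad d_j'=\det G_j,\qquad y_j'=\operatorname{adj}(G_j)\sum_{i\in\Omega^j}d_i[L_0]_{ij}y_i.$$

A step from columns to rows is defined symmetrically. If $L_0=AX$ and $y_i=d_ia_i$ for all $i$, then the last sum equals $G_jx_j$. Consequently,

$$y_j'=d_j'x_j,\qquad d_j'\ne0\iff\{a_i:i\in\Omega^j,\ d_i\ne0\}\text{ spans }\mathbb R^r.\tag{9}$$

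Start from $(1,\theta_i)$ for $i\in S$ and $(0,0)$ for $i\notin S$, and perform three steps. Denote the row pairs after the second step by $(b_i,\eta_i)$, and the column pairs after the third by $(c_j,\zeta_j)$. Let the $g_\nu$ be all the $b_i$ and $c_j$. Define

$$[L(\theta)]_{ij}=\frac{\eta_i^T\zeta_j}{b_ic_j},\qquad F=\sum_{(i,j)\in\Omega}\big(\eta_i^T\zeta_j-b_ic_j[L_0]_{ij}\big)^2+\sum_{i\in S}\|\eta_i-b_i\theta_i\|^2.$$

Each step multiplies the degree bound by $2r$, so $\deg F\le4(2r)^3$. There are at most $(32r^3+1)^{rs}$ monomials, and their coefficients have bit length polynomial in $N$, $r$ and $s$. This gives the time bound. The first claim follows from the definition of $F$.

For the second claim, write $L_0=AX$ with $[A]_{I_0,:}=\mathbf I$, and set $\theta_i^*=a_i$. Apply (9) three times. The seed property gives $b_i\ne0$ for all $i$, and isomerism then gives $c_j\ne0$ for all $j$. Moreover, $\eta_i=b_ia_i$ and $\zeta_j=c_jx_j$. Thus $F(\theta^*)=0$ and $L(\theta^*)=L_0$.

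Let $\theta$ be a zero of $F$ close to $\theta^*$. Then $L(\theta)$ is a completion close to $L_0$, so it equals $L_0$ by local identifiability. The second sum in $F$ shows that its left factor has rows $\theta_i^T$ on $S$, and hence equals $\mathbf I$ on $I_0$. The factorization of $L_0$ with this normalization is unique. Therefore $\theta=\theta^*$. □

### 5.3 Proof to Theorem 3.1

*Proof.* By Lemma 5.3, a seed of size at most $s$ exists. Every seed contains $r$ independent rows of $L_0$.

For the first claim, enumerate all $I_0\subseteq S\subseteq[m]$ with $|I_0|=r$ and $|S|\le s$. For each pair, introduce one more variable $z$, clear denominators, and apply Lemma 5.2 to

$$F+\Big(1-z\prod_\nu g_\nu\Big)^2.$$

Since $F$ is a sum of squares, Lemma 5.6 shows that every real zero gives a completion and that some pair has a zero. The degree is $O((m+n)r^3)$, so the total time is $(m+n)^{O(rs)}N^{O(1)}$.

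For the second claim, run the procedure of Lemma 5.5 independently $\lceil10\Lambda^{2s}\rceil$ times. Some run gives a seed with probability at least $1-e^{-5}>0.99$. For each output $S$ and each $I_0\subseteq S$ of size $r$, apply Lemma 5.2 to $F$, or just evaluate $F$ if it has no variables. List $L(\theta)$ at each computed zero where no $g_\nu$ vanishes, testing the $g_\nu$ one at a time.

Every listed matrix is a completion. If $L_0$ is locally identifiable and some run gives a seed, then $\theta^*$ is a connected component of one of the zero sets. So $L_0$ is listed.

Finally, $\log\Lambda=O(r\ell)$ and $s=O(r\ell/\gamma)$. The number of runs, the number of sets $I_0$ and the number of computed zeros are therefore all $2^{O(r^2\ell^2/\gamma)}$. The stated time bound follows. □

### 5.4 Proof to Theorem 3.2

*Proof.* Let $r\ge3$ and $\gamma<1/2$. Put $h=\lfloor r/3\rfloor$ and $K=\lceil1/\gamma\rceil-1$. Then

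$$K\ge2,\qquad K\gamma<1,\qquad K-1\ge\frac1{3\gamma}.$$

We encode $(K-1)h^2$ Boolean unknowns in a completion problem.

**Step 1: main rows and columns.** Index both by $(a,\nu)$, with *layer* $a\in\{0,\dots,K-1\}$ and $\nu\in[r]$. Observe each diagonal block $(a,a)$, with value $\mathbf I$. For $a\ge1$, require block $(0,a)$ to be

$$G_a=\begin{bmatrix}\mathbf I&B_a&D_a\\0&\mathbf I&C_a\\0&0&\mathbf I\end{bmatrix}\oplus\mathbf I_{r-3h},$$

where only the $h\times h$ blocks $B_a,C_a,D_a$ are unobserved. Set $G_0=\mathbf I$.

Every completion has rank $r$. Normalize its factorization so that the row factor of layer $0$ is $\mathbf I$. Layer $a$ then has column factor $G_a$ and row factor $G_a^{-1}$.

**Step 2: auxiliary rows and columns.** An auxiliary row is specified by layers $a_1,\dots,a_r$ and a vector $c$. It is observed in the main columns $(a_\nu,\nu)$, with values $c_\nu$. The factors of these columns form a unit upper triangular matrix, so the factor of the row exists and is unique for any choice of the $G_a$. Auxiliary columns are defined symmetrically.

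Let $e_k,e_k',e_k''$, for $k\in[h]$, be the standard basis vectors of the three coordinate blocks. The following factors are available:

$$\text{rows:}\quad c,\qquad e_k-\sum_l[B_{a(l)}]_{kl}\,e_l';$$

$$\text{columns:}\quad G_ac,\qquad e_l'+\sum_k[B_{a(k)}]_{kl}\,e_k.$$

Each sum may run over any subset of $[h]$, with any nonzero layers $a(\cdot)$. For the first row type, use layer $0$ throughout. For the first column type, use layer $a$ throughout. For the second types, take $c=e_k$ and $c=e_l'$ respectively, use the indicated layers at the coordinates appearing in the sum, and use layer $0$ elsewhere.

We impose an equation by adding one auxiliary row and one auxiliary column and observing their common entry. By pairing a factor of the second type with a constant factor, we can impose any linear equation on entries $[B_a]_{kl}$, from arbitrary layers, provided that these entries

- share the row $k$ and have distinct columns, or
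- share the column $l$ and have distinct rows.

**Step 3: Boolean unknowns.** For all $a\ge1$ and $k,l\in[h]$, let $t\in[h]$ satisfy $t\equiv k+l\pmod h$. Impose

$$e_k^TG_a(e_l'-e_t'')=0,\qquad(e_k-e_l')^TG_ae_t''=0,\qquad(e_k-[B_a]_{kl}e_l')^TG_ae_t''=0.$$

These equations say that

$$[B_a]_{kl}=[D_a]_{kt}=[C_a]_{lt}=[B_a]_{kl}[C_a]_{lt}.$$

For each $a$, every pair $(k,t)$ and every pair $(l,t)$ occurs exactly once. Thus the completions correspond bijectively to the choices of $B_1,\dots,B_{K-1}\in\{0,1\}^{h\times h}$. Since $h\ge r/5$, there are at least $2^{r^2/(75\gamma)}$ of them.

**Step 4: embedding a formula.** Suppose that $r\ge123$, so that $h\ge41$ and $h^2\ge r^2/10$. Take a 3-CNF formula in which every variable occurs and whose number of clauses satisfies

$$M\le\frac{r^2}{2000\gamma}\le\frac{(K-1)h^2}{64}.$$

For each clause, create a *group* of at most eight Boolean unknowns: two copies of each of its variables, and two slack bits $z,z'$. Require the two copies to agree. Require the sum of the literals, evaluated on the first copies, to equal $1+z+2z'$. Finally, *link* by an equality the second copy of each variable to its first copy in the next clause containing it. Each unknown belongs to at most one link. The solutions correspond bijectively to the satisfying assignments.

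Assign the groups to the rows $k\in[h]$, at most $\lceil M/h\rceil$ per row. Each cell $(k,l)$ has $K-1$ slots, one per layer. Process the links and the unlinked unknowns one at a time. For each, choose a column that its groups have not yet used and whose relevant cells have a free slot. The number of excluded columns is at most

$$14+\frac{16\lceil M/h\rceil}{K-1}\le30+\frac h4<h,$$

so a choice exists. If the two ends of a link lie in the same row, give them the same slot.

Every remaining equation now has a form allowed in Step 2. Impose these equations and set all unused slots to zero. The completions then correspond bijectively to the satisfying assignments.

**Step 5: conditioning.** This step applies to the instance of Step 3 and to that of Step 4. Let $n'$ be the number of auxiliary rows, which is also the number of auxiliary columns. Put

$$\varepsilon=\frac{1-K\gamma}{5r^2},\qquad\omega=\frac{\varepsilon^{r+1}}{2rn'},\qquad E=\operatorname{diag}(\varepsilon,\dots,\varepsilon^r).$$

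Multiply main row $(a,\nu)$ by $\varepsilon^{-\nu}$, main column $(a,\nu)$ by $\varepsilon^\nu$, and every auxiliary row and column by $\omega$. This maps the completions bijectively onto those of the scaled data.

In any completion, the main factors can now be taken to be $E^{-1}G_a^{\mp1}E$. An auxiliary row factor $y$ becomes $\omega Ey$, and an auxiliary column factor $y$ becomes $\omega E^{-1}y$. The original auxiliary factors have entries of magnitude at most $2$. Hence, on each side, the scaled ones have total squared norm at most $\varepsilon$.

The matrices $E^{-1}G_a^{\pm1}E$ are unit upper triangular, with off-diagonal entries of magnitude at most $r\varepsilon$. Each column is observed in $r$ main rows, one for each $\nu$. The factors of these rows form a matrix within $r^2\varepsilon$ of $\mathbf I$ in operator norm. The same holds with rows and columns exchanged. By (4), every completion has relative condition number at least

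$$\frac{(1-r^2\varepsilon)^2}{K(1+r^2\varepsilon)^2+\varepsilon}\ge\frac{1-5r^2\varepsilon}{K}=\gamma.$$

This proves the second claim. All completions are rational, and the construction takes time polynomial in $r$, $1/\gamma$ and the bit length of $\gamma$.

**Step 6: the time lower bound.** By [22], the hypothesis gives $c_1>0$ such that 3-SAT on $v$ variables has no bounded-error algorithm of time $O(2^{c_1v})$, even for formulas with at most one satisfying assignment. The sparsification lemma [23] rewrites such a formula as a disjunction of at most $2^{c_1v/3}$ 3-CNF formulas in the same variables. Each has at most $M=Cv$ clauses, for a constant integer $C$, and the rewriting takes time $2^{c_1v/3}v^{O(1)}$. Each resulting formula has at most one satisfying assignment. Those that omit a variable are therefore unsatisfiable and can be discarded.

If $\gamma$ is fixed, take $r=\lceil\sqrt{2000\gamma M}\rceil$. If $r$ is fixed, take $\gamma=r^2/(2000M)$. For large $v$, both choices satisfy

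$$r\ge123,\qquad\gamma<1/2,\qquad2000M\le r^2/\gamma\le4000M.$$

Apply Steps 1–5 to each formula. A satisfiable formula gives an identifiable target with relative condition number at least $\gamma$. Run the supposed recovery algorithm for its allotted time, read off an assignment, and verify it. With $c=c_1/(12000C)$, this decides the original formula in time $2^{2c_1v/3}v^{O(1)}$, a contradiction. □

### 5.5 Proof to Theorem 3.3

*Proof.* **The first claim.** Let $\mathcal T=\{UB^T+CV^T\}$, with $B\in\mathbb R^{n\times r}$ and $C\in\mathbb R^{m\times r}$. Define

$$\mathcal K=\mathcal T\cap\ker\mathcal P_\Omega,\qquad\mathcal A=\{\mathcal P_\Omega(UB^T)\},\qquad\mathcal B=\{\mathcal P_\Omega(CV^T)\}.$$

By (3), the maps $B\mapsto\mathcal P_\Omega(UB^T)$ and $C\mapsto\mathcal P_\Omega(CV^T)$ are injective. The kernel of $(B,C)\mapsto UB^T+CV^T$ has dimension $r^2$. Hence

$$\dim\mathcal K=\dim(\mathcal A\cap\mathcal B)-r^2.$$

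Denote the two sums in (3) by $\Gamma_j$ and $\Gamma_i'$. The orthogonal projection $\Pi_{\mathcal A}$ onto $\mathcal A$ acts within each column, with diagonal entry $u_i^T\Gamma_j^{-1}u_i$ at $(i,j)\in\Omega$. Likewise, $\Pi_{\mathcal B}$ acts within each row, with diagonal entry $v_j^T(\Gamma_i')^{-1}v_j$. Two distinct positions cannot share both a row and a column. Therefore

$$\begin{aligned}\dim(\mathcal A\cap\mathcal B)&\le\operatorname{tr}(\Pi_{\mathcal A}\Pi_{\mathcal B})=\sum_{(i,j)\in\Omega}\big(u_i^T\Gamma_j^{-1}u_i\big)\big(v_j^T(\Gamma_i')^{-1}v_j\big)\\&\le\frac1\gamma\sum_j\|v_j\|^2\sum_{i\in\Omega^j}u_i^T\Gamma_j^{-1}u_i=\frac{r^2}\gamma.\end{aligned}$$

Choose $\Delta$ to consist of $\dim\mathcal K\le(1/\gamma-1)r^2$ positions such that $\mathcal P_\Delta$ is injective on $\mathcal K$. Then no nonzero matrix in $\mathcal T$ vanishes on $\Omega\cup\Delta$.

If $r=\min(m,n)$, all entries are now observed and (6) proves the claim. Otherwise, let $H$ vanish on $\Omega\cup\Delta$. Write it in blocks $H_{ab}$, using orthonormal bases that extend $U$ and $V$. The map $H\mapsto H_{22}$ is injective on such matrices, so $\|H_{22}\|\ge\xi\|H\|$ for some $\xi>0$.

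The Schur complement of the leading block of $L_0+H$ is

$$H_{22}-H_{21}(\Sigma+H_{11})^{-1}H_{12}.$$

Its second term is quadratic in $H$, and the block elimination factors tend to the identity as $H\to0$. Thus, for small $H$,

$$\sigma_{r+1}(L_0+H)\ge\tfrac\xi2\|H\|.$$

This proves local identifiability, and (6) gives the assertion about (1).

For (2), Weyl's inequality shows that $\sum_{k\le r}\sigma_k(L_0+H)^{2/3}$ changes by at most a constant multiple of $\|H\|$. The next singular value contributes at least $(\xi\|H\|/2)^{2/3}$, which is larger for small $H\ne0$. The assertion follows from (6).

**The second claim.** Give the rows and columns independent exponential arrival times, of rate $\|u_i\|^2$ for row $i$ and $\|v_j\|^2$ for column $j$. Rate zero means arrival at infinity. Let $D_j(t)$ be the codimension of the span of the $u_i$ with $i\in\Omega^j$ that arrive before time $t$.

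Let $\Pi$ be the projection onto the orthogonal complement of this span. The rows of $\Omega^j$ outside the span have not yet arrived. By (3), their total rate is at least

$$\sum_{i\in\Omega^j}\|\Pi u_i\|^2\ge\gamma D_j(t).$$

The first of them to arrive lowers $D_j$ by one. By the memoryless property, $\frac{d}{dt}\mathbb ED_j(t)\le-\gamma\,\mathbb ED_j(t)$, and so $\mathbb ED_j(t)\le re^{-\gamma t}$.

Call the value of $D_j$ at the arrival of column $j$ its *deficiency*. If $v_j=0$, the deficiency is zero by isomerism. Otherwise, its expectation is at most

$$\int_0^\infty\|v_j\|^2\,re^{-\gamma t}\,dt=\frac{r\|v_j\|^2}\gamma.$$

Define the deficiencies of rows symmetrically. The expected total is at most $2r^2/\gamma$, so we may fix an outcome whose total obeys this bound.

Choose an invertible $r\times r$ submatrix $[L_0]_{I_0,J_0}$ and put its positions into $\Delta$. For each column $j$ of deficiency $d$, add $d$ positions $(i,j)$ with $i\in I_0$ whose vectors $u_i$ complete the span to $\mathbb R^r$. Do the same for rows, using $J_0$. Then $|\Delta|\le(2/\gamma+1)r^2$.

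Any completion from $\Omega\cup\Delta$ has a factorization $AX$ with $[A]_{I_0,:}=\mathbf I$. This normalization also determines $[X]_{:,J_0}$. In order of arrival, each further factor is the unique solution of a linear system in factors already determined. So the completion is unique. The statements about (1) and (2) follow from (6).

**The converse.** Put $K=\lceil1/\gamma\rceil-1$, and let $\Omega$ consist of the $K$ diagonal $r\times r$ blocks of a $Kr\times Kr$ matrix. Consider the matrices with blocks $G_a^{-1}G_b$, where $G_0=\mathbf I$ and $G_1,\dots,G_{K-1}$ are arbitrary invertible matrices. They have rank $r$, agree on $\Omega$, and are distinct for distinct parameters. When all $G_a=\mathbf I$, the relative condition number is $1/K>\gamma$. It stays above $\gamma$ in a neighborhood.

For each $\Delta$, the entries on $\Delta$ are rational functions of the $(K-1)r^2$ parameters. Their Jacobian attains its maximum rank on a dense open set. There are finitely many $\Delta$, so we can choose $L_0$ in the above neighborhood and in all of these sets. If $|\Delta|<(K-1)r^2$, the constant rank theorem gives a positive-dimensional family of completions through $L_0$. Hence $L_0$ is not locally identifiable from $\Omega\cup\Delta$. □
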